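# The Space Complexity of Streaming $\ell_p$ Regression Cost for $1<p<2$

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to polylogarithmic factors, the one-pass space complexity of approximating
$$\min_{Ax=b}\|x\|_p,\qquad A\in\mathbb Z^{n\times d},$$
when the columns of $A$ arrive in a stream and have polynomially bounded entries. Fix $p\in(1,2)$ and let $q=p/(p-1)$. For $d\ge n^{q/2}$ and every distortion $2\le\beta\le n$, the answer is
$$\tilde\Theta\left(n^2+\frac{n^{q/2+1}}{\beta^{q^2/(q-2)}}+\frac{n^{(q+1)/2}}{\beta^{q}}\right)\text{ bits.}$$
At constant distortion our lower bound is $\Omega(n^{q/2+1}/\log n)$. Thus the exponent of $n$ in the algorithm of Chakrabarti, Jiang, Woodruff and Yasuda (2025) cannot be improved. At polynomial distortion, our algorithm beats the optimal trade-off for subspace embeddings, although its final decoding step takes exponential time. The same bounds hold for the cost of overdetermined $\ell_q$ regression, $q>2$, in row-arrival streams. The lower bound rests on a new one-way communication bound for deciding whether a vector is sparse or flat in a basis known only to the receiver.

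## 1 Introduction

Given a wide matrix $A\in\mathbb R^{n\times d}$ and a vector $b$, underdetermined $\ell_p$ regression asks for the solution of $Ax=b$ of least $\ell_p$ norm. For $1<p<2$ this interpolates between basis pursuit and minimum-norm least squares. By duality, the cost is
$$\mathrm{OPT}:=\min_{Ax=b}\|x\|_p=\sup_{\|A^\top y\|_q\le1}\langle y,b\rangle,\qquad q=\frac p{p-1},\tag{1}$$
with $\mathrm{OPT}=\infty$ for an infeasible system. Chakrabarti et al. (2025) introduced the study of this problem in column-arrival streams.

**Definition 1.1** (Streaming cost estimation). The entries of $A$ and $b$ are integers bounded by $\mathrm{poly}(d)$. The columns $a_1,\dots,a_d$ and the vector $b$ arrive once, in arbitrary order. A *$\beta$-approximation algorithm* knows $n,d,\beta$ and outputs a number in $[\mathrm{OPT},\beta\cdot\mathrm{OPT}]$ with probability at least $2/3$. Its *space* is the number of bits it keeps between updates. Computation is unrestricted, and a read-only random string is available for free.

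For nonuniform algorithms, the argument of Newman (1991) replaces the random string by $O(\log d)$ stored bits. Column capacities are handled by rescaling the columns.

For $1<p<2$, Chakrabarti et al. (2025, Theorem 1) obtain a $(1+\varepsilon)$-approximation in $\tilde O(\varepsilon^{-2}n^{q/2+1})$ bits. Their lower bounds for the cost cover only $p\in\{0,1,2\}$. Their algorithm maintains an $\ell_q$ subspace embedding of $A^\top$ by online Lewis weight sampling (Woodruff & Yasuda, 2023). Wang et al. (2026) have since reduced the logarithmic overhead of maintaining such embeddings.

An embedding preserves $\|A^\top y\|_q$ for *all* $y$. With distortion $\beta$, that task takes $\tilde\Theta(n^2+n^{q/2+1}/\beta^q)$ bits (Li et al., 2021; Woodruff & Yasuda, 2022, Tables 1 and 2). But the cost is a single number, so this lower bound does not apply to it. What transfers is the bound $\tilde\Omega(n^{q/2}/\beta^q)$ for estimating $\|A^\top y\|_q$ at *one* $y$ (Li et al., 2021), which is tight for that problem and smaller by a factor of $n$. We close this gap.

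### 1.1 Our Contributions

Throughout, $p\in(1,2)$ is fixed, $n$ is sufficiently large, and
$$\gamma:=\frac1p-\frac12=\frac12-\frac1q.$$
Constants may depend on $p$ and on the polynomial bounding the entries. Tildes hide factors polylogarithmic in $d$.

#### 1.1.1 Lower Bounds

**Theorem 1.** *Let $d\ge n^{q/2}$ and $2\le\beta\le n$. Every $\beta$-approximation algorithm uses*
$$\Omega\left(n^2+\frac{n^{q/2}}{\beta^q}\Big(\sqrt n+\frac{n}{\beta^{1/\gamma}\log n}\Big)\right)$$
*bits. This holds even if $b=e_n$ is known in advance and the entries of $A$ are bounded by $d^4$.*

Since $q+1/\gamma=q^2/(q-2)$, this is the expression in the abstract, up to one logarithm. As in Li et al. (2021), the hard instance contains about $n^{q/2}/\beta^q$ nearly orthogonal vectors, any one of which can later be made decisive. Their argument extracts one bit from each vector. We append further columns so that the cost depends on a hard property of the entire selected vector.

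**Definition 1.2** (Sparse-or-Flat). Let $h$ be a multiple of $4$ and $1\le k\le10^{-6}h$. Alice has a unit vector $v\in\mathbb R^h$, and Bob has a matrix $U\in\mathbb R^{h\times h/4}$ with orthonormal columns. Bob must distinguish the *sparse* case $\mathrm{nnz}(U^\top v)\le k$ from the *flat* case $\|U^\top v\|_1\ge\sqrt h/400$.

**Theorem 2.** *Every public-coin one-way protocol for Sparse-or-Flat with error at most $1/3$ sends $\Omega(\sqrt h+k/\log h)$ bits.*

The problem is a relative of Vector-in-Subspace (Raz, 1999; Klartag & Regev, 2011; see also C. Wang, 2026). That problem has an $O(\sqrt h)$-bit protocol, so it cannot supply the second term. Our proof combines the spherical harmonic method of Klartag and Regev with moment matching in the style of Wu & Yang (2019).

#### 1.1.2 A Matching Algorithm

**Theorem 3.** *For all $d\ge n$ and $\beta\ge2$, there is a $\beta$-approximation algorithm that uses*
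$$\tilde O\left(n^2+\frac{n^{q/2}}{\beta^q}\Big(\sqrt n+\frac{n}{\beta^{1/\gamma}}\Big)\right)$$
*bits. Its final step is an exhaustive search and may take exponential time.*

For $\beta$ larger than a multiple of $\log d$, the algorithm keeps $\tilde O(n)$ columns exactly and only short sketches of the other columns it samples. The exact columns define a Euclidean norm. We show that a *sparse* ridge regression in this norm approximates the cost, and that the sketches suffice to evaluate it.

If $\beta=n^t$ with $0<t<\gamma$, the space is polynomially smaller than that of any summary preserving $\|A^\top y\|_q$ for all $y$. For $p<4/3$, each of the three terms dominates in some range of $\beta$. Table 1 gives an example.

| Distortion $\beta=n^t$ | Earlier lower bound | Earlier upper bound | Theorems 1 and 3 |
|:---:|:---:|:---:|:---:|
| $0\le t\le1/6$ | $3-6t$ | $4-6t$ | $4-9t$ |
| $1/6\le t\le1/4$ | $2$ | $4-6t$ | $7/2-6t$ |
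| $1/4\le t\le1/3$ | $2$ | $4-6t$ | $2$ |

Table 1: The exponent of $n$ in the space for $p=6/5$ and $n^3\le d\le\mathrm{poly}(n)$. Here $t=0$ means constant $\beta\ge2$. We count the standard $\Omega(n^2)$ bound as earlier work.

Duality transfers both theorems to overdetermined regression.

**Corollary 1.3.** *Fix $q>2$, and let the rows of an integer matrix $[X,c]\in\mathbb Z^{d\times n}$ with entries bounded by $\mathrm{poly}(d)$ arrive in a stream. Theorems 1 and 3 hold, in the same parameter ranges, for approximating $\min_z\|Xz-c\|_q$. Moreover, for $d=\lceil n^{q/2}\rceil$, finding a constant-factor approximate minimizer with probability $3/4$ takes $\Omega(n^{q/2+1}/\log n)$ bits.*

### 1.2 Open Questions

Our results leave out the high-accuracy regime and do not address running time.

**Question 1.4.** *For $1<p<2$, what is the joint dependence on $n$ and $\varepsilon$ of the space needed to approximate the cost within $1+\varepsilon$?*

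**Question 1.5.** *Can the bound of Theorem 3 be achieved in polynomial time?*

## 2 Estimating the Cost from Sketched Columns

This section proves Theorem 3. For a matrix $B$, let
$$\|a\|_B:=\min\{\|z\|_2:Bz=a\},$$
which is infinite outside the range of $B$. On the range this is a Hilbert norm, and appending columns to $B$ cannot increase it.

### 2.1 Sampling the Columns

Let $k\le n$ be a power of two, chosen at the end. Put $L=\lceil\log_2d\rceil$ and $W=\lceil CnL\rceil$ for a large constant $C$. The *levels* are the powers of two $r$ with $1\le r<k$. Level $r$ has rate
$$\rho_r:=(k/r)^{q/2-1}.$$

Start with an empty matrix $B_0$, and process $a_j$ as follows.

1. Let $\sigma_j$ be the largest integer in $[1,d]$ with $\sigma_j\|a_j\|_{B_{j-1}}\le1$, or $1$ if there is none. Put $\bar a_j=\sigma_ja_j$ and $w_j=\sigma_j^{-q}$.
2. With probability $w_j$, append $\bar a_j$ to $B_{j-1}$. Call the resulting matrix $B_j$.
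3. For each level $r$, independently create a $\mathrm{Poisson}(\rho_rw_j)$ number of *items* of level $r$. Each such item $i$ represents the vector $\bar a_i:=\bar a_j$.

Section 2.3 specifies what is stored for an item. Let $B=B_d$, let $S_r$ be the set of items of level $r$, and let $S=\bigcup_rS_r$. A column with $\|\bar a_j\|_{B_{j-1}}>1$ has $w_j=1$ and is appended, so in all cases
$$\|\bar a_j\|_B\le\|\bar a_j\|_{B_j}\le1.\tag{2}$$
In particular $B$ and $A$ have the same range, and the algorithm can detect infeasibility. From now on assume $0<\mathrm{OPT}<\infty$.

Steps 1 and 2 are a variant of online Lewis weight sampling (Cohen et al., 2016; Woodruff & Yasuda, 2023). The next proof is the pseudodeterminant argument of Woodruff & Yasuda (2022).

**Lemma 2.1** (Sample size). *With probability at least $0.98$, the matrix $B$ has at most $W$ columns and $|S_r|\le100LW\rho_r$ for every level $r$.*

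*Proof.* Track the product of the nonzero eigenvalues of $B_jB_j^\top$. Its final value is at most $\mathrm{poly}(d)^n$.

An appended column that raises the rank multiplies this product by its squared distance from the previous range. There are at most $n$ such columns. Their factors multiply to their Gram determinant, which is a positive integer.

Any other appended column multiplies the product by $1+\|\bar a_j\|_{B_{j-1}}^2$. This exceeds $5/4$ unless $\sigma_j=d$. Hence $O(nL)$ appended columns have $\sigma_j<d$. The expected number with $\sigma_j=d$ is at most $d^{1-q}\le1/d$.

It follows that $B$ has at most $W$ columns with probability $1-1/d$, and that $\mathbb E\sum_jw_j\le W$. Now apply Markov's inequality to $\sum_r|S_r|/\rho_r$. $\square$

The algorithm aborts if these bounds are exceeded.

### 2.2 A Sparse Ridge Regression Approximates the Cost

Let $K=\lceil100\cdot2^{q/2}\rceil$. For $\xi\in\mathbb R^S$, write $\xi_r$ for its restriction to $S_r$. Call $\xi$ *admissible* if $\mathrm{nnz}(\xi_r)\le Kr$ for every level $r$. Define
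$$\Phi(\xi):=\Big\|b-\sum_{i\in S}\xi_i\bar a_i\Big\|_B^2+\|\xi\|_2^2,\qquad\Phi^*:=\min_{\xi\text{ admissible}}\Phi(\xi).$$

**Lemma 2.2.** *With probability at least $0.94$, the bounds of Lemma 2.1 hold and*
$$\Omega(k^\gamma)\sqrt{\Phi^*}\le\mathrm{OPT}\le O(\sqrt L\,W^\gamma)\sqrt{\Phi^*}.$$

The first inequality is a multiscale form of Maurey's sampling argument, in the spirit of the entropy estimates of Bourgain et al. (1989).

*Proof.* **Second inequality.** Fix $y$ with $\|A^\top y\|_q=1$ and $\langle y,b\rangle=\mathrm{OPT}$. Put $Y_r=\rho_r^{-1}\sum_{i\in S_r}|\langle\bar a_i,y\rangle|^q$. Since $w_j\sigma_j^q=1$, both $\|B^\top y\|_q^q$ and each $Y_r$ have mean $1$. So with probability $0.98$ we have $\|B^\top y\|_q^q\le100$ and $\sum_rY_r\le100L$.

Suppose $b=Bz+\sum_i\xi_i\bar a_i$ with $\xi$ admissible. A vector with $s$ nonzeros has $\ell_p$ norm at most $s^\gamma$ times its $\ell_2$ norm, and $\rho_r^{1/q}r^\gamma=k^\gamma$. Hölder's inequality therefore gives
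$$\mathrm{OPT}\le\|B^\top y\|_q\|z\|_p+\sum_r(\rho_rY_r)^{1/q}\|\xi_r\|_p\le O(W^\gamma)\|z\|_2+O(k^\gamma)\sum_rY_r^{1/q}\|\xi_r\|_2.$$
By Cauchy–Schwarz and $Y_r^{2/q}\le1+Y_r$, the last sum is at most $\sqrt{101L}\,\|\xi\|_2$. Minimizing over $z$ and $\xi$ proves the inequality.

**First inequality.** By homogeneity assume $\mathrm{OPT}=1$. Fix an optimal $x$ and ignore the indices with $x_j=0$. Put
$$f_j=\frac{x_j}{\sigma_jw_j},\qquad t_j=k^{2\gamma}|f_j|^{2-2p}.$$
Then $b=\sum_jw_jf_j\bar a_j$ and $w_j|f_j|^p=|x_j|^p$. Since $(p-1)(q-2)=2-p$, we also have $(k/t_j)^{q/2-1}=k^{2\gamma}|f_j|^{2-p}$. Consequently
$$w_j|f_j|=k^{-\gamma}\sqrt{t_j}\,|x_j|^p,\qquad w_jf_j^2=k^{-2\gamma}\Big(\frac k{t_j}\Big)^{q/2-1}|x_j|^p,\qquad w_j\Big(\frac k{t_j}\Big)^{q/2-1}=t_j|x_j|^p.\tag{3}$$
Split the sum defining $b$ as $b_1+b_2+b_3$, according to whether $t_j<1$, $1\le t_j<k$, or $t_j\ge k$.

*Indices with $t_j<1$.* By (2) and the first identity in (3), $\|b_1\|_B\le k^{-\gamma}$.

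*Indices with $1\le t_j<k$.* Let $r(j)$ be the level with $r(j)\le t_j<2r(j)$. Give each item created from $a_j$ at level $r(j)$ the coefficient $\xi_i=f_j/\rho_{r(j)}$. All other items get coefficient $0$.

Condition on all coins of Step 2. The Poisson variables are then independent, and $\sum_i\xi_i\bar a_i$ has mean $b_2$. By (2) and the second identity in (3),
$$\mathbb E\Big\|b_2-\sum_i\xi_i\bar a_i\Big\|_B^2\le\sum_j\frac{w_jf_j^2}{\rho_{r(j)}}=\mathbb E\|\xi\|_2^2\le k^{-2\gamma}.$$
By the third identity,
$$\mathbb E\sum_r\frac{\mathrm{nnz}(\xi_r)}r=\sum_j\frac{\rho_{r(j)}w_j}{r(j)}\le2^{q/2}.$$
So $\xi$ is admissible with probability at least $0.99$.

*Indices with $t_j\ge k$.* Let $g_j=f_j$ for these indices and $g_j=0$ otherwise. By (3), $\sum_jw_jg_j^2\le k^{-2\gamma}$ always. Let $\chi_j$ indicate that $\bar a_j$ is appended. Both $w_j$ and $g_j$ are determined before $\chi_j$ is drawn. Write
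$$b_3=\sum_j\chi_jg_j\bar a_j+D_d,\qquad D_j:=\sum_{l\le j}(w_l-\chi_l)g_l\bar a_l.$$
The first term is a combination of columns of $B$. Its squared $B$-norm is at most $\sum_j\chi_jg_j^2$, which has mean at most $k^{-2\gamma}$.

The increment $D_j-D_{j-1}$ has conditional mean zero. It vanishes if $w_j=1$, and otherwise $\|\bar a_j\|_{B_{j-1}}\le1$. Hence
$$\mathbb E\|D_j\|_{B_j}^2\le\mathbb E\|D_j\|_{B_{j-1}}^2\le\mathbb E\|D_{j-1}\|_{B_{j-1}}^2+\mathbb E[w_jg_j^2],$$
and so $\mathbb E\|D_d\|_B^2\le k^{-2\gamma}$.

The three cases give $\mathbb E\Phi(\xi)=O(k^{-2\gamma})$. Markov's inequality, with failure probability $0.01$, finishes the proof. $\square$

### 2.3 Sketching the Items

Let $\Lambda=C_0L^2$ for a large constant $C_0$, and set
$$\mu=k+\sqrt n,\qquad m_r=\lceil\Lambda(\mu+rn/\mu)\rceil.$$
For all levels $r,r'$ we then have
$$m_r\ge\Lambda k,\qquad m_rm_{r'}\ge\Lambda^2n(r+r').\tag{4}$$

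When an item $i$ of level $r$ is created from $a_j$, compute the minimum-norm solution $u_i$ of $B_ju_i=\bar a_j$. Pad it with zeros to length $W$. By (2), $\|u_i\|_2\le1$. Read a fresh standard Gaussian matrix $G_i\in\mathbb R^{m_r\times W}$ from the random string and store
$$s_i=\frac{\|u_i\|_2^2}{\|G_iu_i\|_2^2}\,G_iu_i\qquad(s_i=0\text{ if }u_i=0),$$
rounded to a sufficiently small precision $1/\mathrm{poly}(d)$. Store a second sketch $s_i'$ using an independent $G_i'$. Abort if a sketch has norm greater than $1$.

At the end, pad $B$ with zero columns to width $W$, so that $Bu_i=\bar a_i$. Let $P$ be the orthogonal projection onto the row space of $B$, and let $u_b$ solve $Bu_b=b$. Since $\|Bu\|_B=\|Pu\|_2$, we estimate $\Phi$ by
$$\hat\Phi(\xi):=\Big\langle P\Big(u_b-\sum_i\xi_iG_i^\top s_i\Big),\,P\Big(u_b-\sum_i\xi_iG_i'^\top s_i'\Big)\Big\rangle+\|\xi\|_2^2.$$

**Lemma 2.3.** *Fix an outcome of Section 2.1 satisfying Lemma 2.1. With probability $0.99$ there is no abort, and $|\hat\Phi(\xi)-\Phi(\xi)|\le\Phi(\xi)/2$ for every admissible $\xi$.*

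*Proof.* First ignore rounding. Let $E$ and $E'$ have columns $G_i^\top s_i-u_i$ and $G_i'^\top s_i'-u_i$, respectively.

For $u_i\ne0$, put $g=G_iu_i/\|u_i\|_2$ and let $\Pi$ project onto $u_i^\perp$. Column $i$ of $E$ equals $\|u_i\|_2\,\Pi G_i^\top g/\|g\|_2^2$, and $G_i\Pi$ is independent of $g$. Given $g$, this column is a centered Gaussian with covariance at most $I/\|g\|_2^2$.

With probability $1-o(1)$, every such $g$ has $\|g\|_2^2\ge m_r/4$, for both sketches. This also rules out an abort. Condition on these vectors. The columns of $E$ and $E'$ are now independent centered Gaussians, with covariance at most $(4/m_r)I$ at level $r$.

We use a standard net bound. An $a\times a'$ matrix with independent centered Gaussian columns of covariance at most $\lambda I$ has operator norm $O(\sqrt{\lambda(a+a'+t)})$ with probability $1-e^{-t}$.

Let $v=P(u_b-\sum_i\xi_iu_i)$. Then $\Phi(\xi)=\|v\|_2^2+\|\xi\|_2^2$ and
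$$\hat\Phi(\xi)-\Phi(\xi)=-\langle v,E\xi\rangle-\langle v,E'\xi\rangle+\xi^\top E^\top PE'\xi.\tag{5}$$

*Linear terms.* There are $e^{O(kL)}$ admissible supports $T$, each of size at most $Kk$. If $\xi$ is supported on $T$, then $v$ lies in $V_T=\mathrm{span}\{Pu_b,Pu_i:i\in T\}$. Let $\Pi_V$ denote projection onto $V$. The net bound, a union bound and (4) give
$$\|\Pi_{V_T}E_T\|=O(\sqrt{L/\Lambda})\quad\text{for all }T$$
with probability $1-o(1)$. The same holds for $E'$.

*Quadratic term.* Take $T\subseteq S_r$ and $T'\subseteq S_{r'}$ of sizes at most $Kr$ and $Kr'$. With probability $1-o(1)$, all such $T'$ satisfy $\|E'_{T'}\|=O(\sqrt{nL/m_{r'}})$.

Now condition on $E'$. The range $V$ of $PE'_{T'}$ has dimension at most $Kr'$. With probability $1-o(1)$, all pairs $T,T'$ satisfy $\|\Pi_VE_T\|=O(\sqrt{(r+r')L/m_r})$. By (4),
$$\|E_T^\top PE'_{T'}\|=O(L/\Lambda).$$
Summing over pairs of levels bounds the last term of (5) by $O(L/\Lambda)(\sum_r\|\xi_r\|_2)^2=O(L^2/\Lambda)\|\xi\|_2^2$.

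For large $C_0$, the absolute value of (5) is therefore at most $\Phi(\xi)/4$. Finally, all the matrices $G_i,G_i',E,E'$ have norm at most $\mathrm{poly}(d)$ with probability $1-o(1)$. Rounding at a small enough polynomial precision then changes (5) by at most $(\|v\|_2\|\xi\|_2+\|\xi\|_2^2)/d\le\Phi(\xi)/4$. $\square$

*Proof of Theorem 3.* Minimize $\hat\Phi$ over admissible vectors by enumerating supports. By Lemmas 2.2 and 2.3, with probability $0.9$ a fixed multiple of the square root of this minimum approximates $\mathrm{OPT}$ with distortion
$$O\big(\sqrt L\,(W/k)^\gamma\big)\le C_1L(n/k)^\gamma.$$

Storing $B$ and $b$ takes $\tilde O(n^2)$ bits, and level $r$ takes $\tilde O(n\rho_rm_r)$ bits. We have $r\rho_r\le k^{q/2-1}+k$, $n/\mu\le\mu$ and $k\le\mu$. Hence $\rho_rm_r=\tilde O(k^{q/2-1}\mu+n)$, and the total space is
$$\tilde O\big(n^2+nk^{q/2-1}(k+\sqrt n)\big).\tag{6}$$

Choose $k\ge1$ to be the least power of two that is at least $n(C_1L/\beta)^{1/\gamma}$. If $k\le n$, the distortion is at most $\beta$, and (6) is the claimed bound because $(q/2-1)/\gamma=q$. If $k>n$, then $\beta=O(L)$ and the claimed bound is $\tilde O(n^{q/2+1})$. In that case use Chakrabarti et al. (2025, Theorem 1). $\square$

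## 3 Lower Bounds

We use four published facts. Norms of functions on a sphere refer to the uniform probability measure, and $f=\sum_\ell f_\ell$ is the expansion in spherical harmonics.

**Fact 3.1** (Hypercontractivity; Beckner, 1992). *For $f\in L_2(S^{D-1})$ and $0\le\rho\le1$, we have $\sum_\ell\rho^\ell\|f_\ell\|_2^2\le\|f\|_{1+\rho}^2$.*

**Fact 3.2** (Funk–Hecke and Laplace formulas; see Müller, 1966). *Let $D\ge3$, and let $T_tf(u)$ be the average of $f$ over $\{v\in S^{D-1}:\langle u,v\rangle=t\}$. Then $T_tf_\ell=P_\ell(t)f_\ell$, where*
$$P_\ell(t)=\mathbb E\big(t+\mathrm i\sqrt{1-t^2}\,Y\big)^\ell$$
*is a polynomial of degree $\ell$, and $Y$ is a coordinate of a uniform unit vector in $\mathbb R^{D-1}$.*

**Fact 3.3** (Partial matching; Gavinsky et al., 2007). *Alice has $x\in\{\pm1\}^h$. Bob has $h/4$ disjoint pairs $\{i,j\}$ with signs $\omega_{ij}$. Deciding whether $x_ix_j=\omega_{ij}$ for all pairs or for none takes $\Omega(\sqrt h)$ bits of randomized one-way communication.*

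**Fact 3.4** (Message compression; Harsha et al., 2010, and Li & El Gamal, 2018, for general alphabets). *Let $X,Y$ be random variables on Polish spaces. Using public randomness independent of $X$, a sender holding $X$ can send $O(\mathbf I(X;Y)+1)$ bits in expectation so that the receiver produces $Y'$ with $(X,Y')$ distributed as $(X,Y)$.*

We also use that a coordinate $Y$ of a uniform unit vector in $\mathbb R^a$ satisfies $(\mathbb E|Y|^\ell)^{2/\ell}\le\ell/a$ for $\ell\ge2$.

### 3.1 Sparse Versus Flat Vectors

The first lemma says that a short message about $v$ lets Bob see only the low moments of $\langle u,v\rangle$.

**Lemma 3.5** (One direction). *Let $m\ge s\ge2$ be integers. Let $\nu_0,\nu_1$ be distributions on $[-\tau,\tau]$ with the same first $s$ moments, where*
$$m\Big(\frac{\tau^2}s+\frac1{D-1}\Big)\le\frac1{64}.$$
*Draw $t\sim\nu_\iota$, and then a uniform pair $v,u\in S^{D-1}$ with $\langle u,v\rangle=t$. For any measurable function $M$ with at most $2^m$ values, the laws of $(M(v),u)$ for $\iota=0$ and $\iota=1$ are within total variation distance $2^{1-s}$.*

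*Proof.* In both cases $v$ is uniform and independent of $t$. The values of $M$ with probability below $4^{-m}$ have total probability at most $2^{-m}\le2^{-s}$. Fix any other value, and let $f\le4^m$ be the conditional density of $v$. The conditional density of $u$ is $F_\iota=\int T_tf\,d\nu_\iota(t)$.

By Fact 3.2, the components of $F_0$ and $F_1$ of degree at most $s$ agree. Thus
$$\|F_0-F_1\|_2^2\le4\sum_{\ell>s}\|f_\ell\|_2^2\max_{|t|\le\tau}P_\ell(t)^2.\tag{7}$$
The complex number in Fact 3.2 has modulus at most $1$. So for $2\le\ell'\le\ell$ and $|t|\le\tau$, Minkowski's inequality gives
$$P_\ell(t)^2\le\Big(\mathbb E\big(t^2+(1-t^2)Y^2\big)^{\ell'/2}\Big)^2\le\Big(\tau^2+\frac{\ell'}{D-1}\Big)^{\ell'}.\tag{8}$$

For $s<\ell\le m$, apply Fact 3.1 with $\rho=\ell/m$. Since $\|f\|_{1+\rho}^2\le16^{m\rho}$, it gives $\|f_\ell\|_2^2\le(16m/\ell)^\ell$. By (8) with $\ell'=\ell$, the $\ell$-th summand in (7) is at most $4^{-\ell}$.

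For $\ell>m$, use (8) with $\ell'=m$, together with $\|f\|_2^2\le4^m$. These summands total at most $4^m\cdot64^{-m}$.

Hence $\|F_0-F_1\|_2^2\le4\cdot4^{-s}$, and the conditional laws of $u$ are within distance $2^{-s}$. $\square$

Next we match moments between a distribution that is usually zero and one that is often small but nonzero. The change of measure by $1/z$ is taken from Wu & Yang (2019).

**Lemma 3.6** (Moment matching). *Let $s\ge2$ be an integer and $0<\eta\le1/9$. There are random variables $Z_0\in\{0\}\cup[1,s^2]$ and $Z_1\in[0,s^2]$ with the same first $s$ moments, such that $\Pr[Z_1=\eta]=1/2$ and $\mathbb EZ_0=\mathbb EZ_1\le5\eta$.*

*Proof.* By the extremal property of Chebyshev polynomials, every polynomial $\psi$ of degree at most $s$ satisfies
$$|\psi(\eta)|\le\Big(\frac{s+1}{s-1}\Big)^s\max_{[1,s^2]}|\psi|\le9\max_{[1,s^2]}|\psi|.$$
By the Hahn–Banach and Riesz theorems, there is a signed measure $\lambda=\lambda_+-\lambda_-$ on $[1,s^2]$, of total variation at most $9$, with $\psi(\eta)=\int\psi\,d\lambda$ for all such $\psi$.

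On $[1,s^2]$, give $Z_0$ the measure $\frac\eta{2z}\lambda_+(dz)$ and $Z_1$ the measure $\frac\eta{2z}\lambda_-(dz)$. Each has mass at most $1/2$. Give $Z_1$ an atom of mass $1/2$ at $\eta$, and put all remaining mass at $0$. For $1\le\ell\le s$,
$$\mathbb EZ_1^\ell-\mathbb EZ_0^\ell=\frac\eta2\Big(\eta^{\ell-1}-\int z^{\ell-1}d\lambda\Big)=0.$$
Also $\mathbb EZ_0\le9\eta/2$. $\square$

*Proof of Theorem 2.* We may assume $h$ is large. Given an instance of Fact 3.3, let $v=x/\sqrt h$, and let $U$ have columns $(e_i-\omega_{ij}e_j)/\sqrt2$. Then either $U^\top v=0$ or $\|U^\top v\|_1=\sqrt{2h}/4$. This proves the bound $\Omega(\sqrt h)$, so we may also assume $k\ge\sqrt h$.

Put $s=\lceil\log_2h\rceil+4$ and $m=\lfloor k/(256s)\rfloor\ge s$. Suppose there is a protocol with at most $2^m$ messages.

*The hard distributions.* Let $u_0,u_1,\dots,u_{h/4}$ be a uniformly random orthonormal system, and let $U=[u_1,\dots,u_{h/4}]$. For $\theta\in\mathbb R^{h/4}$ with $\|\theta\|_2\le1$, let $\Psi(\theta)$ be the probability that the protocol answers "flat" on $U$ and
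$$v=U\theta+\sqrt{1-\|\theta\|_2^2}\;u_0.$$
Note that $U^\top v=\theta$. Set $\Psi(\theta)=0$ if $\|\theta\|_2>1$.

Apply Lemma 3.6 with $\eta=k/(400h)$. Let $\mu_\iota$ be the law of $\pm\sqrt{Z_\iota/k}$ with an independent uniform sign. These two laws have the same first $s$ moments.

Suppose the coordinates of $\theta$ are independent, each drawn from $\mu_0$ or $\mu_1$. Then $\mathbb E\|\theta\|_2^2\le1/320$ and $\theta_i^2\le s^2/k$. The Chernoff bound gives
$$\Pr[\|\theta\|_2^2>1/2]\le2^{-k/(2s^2)}=o(1/h).\tag{9}$$

If all coordinates follow $\mu_0$, each nonzero one has square at least $1/k$. The instance is then sparse whenever $\|\theta\|_2\le1$, so $\mathbb E\Psi\le1/3$.

If all coordinates follow $\mu_1$, then with probability $1-o(1)$ at least $h/16$ of them have magnitude $1/(20\sqrt h)$. The instance is then flat, so $\mathbb E\Psi\ge2/3-o(1)$.

*Hybrid argument.* Change the coordinates from $\mu_0$ to $\mu_1$ one at a time, and consider coordinate $i$. Condition on the public coins, on the other coordinates $\theta_{-i}$, and on all $u_l$ with $l\notin\{0,i\}$. By (9), except with probability $o(1/h)$,
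$$R^2:=1-\|\theta_{-i}\|_2^2\ge1/2.$$

Write $v=\sum_{l\notin\{0,i\}}\theta_lu_l+Rv'$. The vectors $v'$ and $u_i$ lie in a fixed space of dimension $D=3h/4+1$. They form a uniform pair of unit vectors with inner product $\theta_i/R$. Alice's message is now a function of $v'$, and Bob's answer is a function of the message and $u_i$.

Lemma 3.5 applies with $\tau^2=2s^2/k$, because
$$m\Big(\frac{2s}k+\frac4{3h}\Big)\le\frac{4ms}k\le\frac1{64}.$$
So each step changes $\mathbb E\Psi$ by at most $2^{1-s}+o(1/h)$. The $h/4$ steps change it by at most $1/32+o(1)$ in total, a contradiction. $\square$

### 3.2 From Communication to Regression

Let $h$ be the largest multiple of $4$ with $2h+1\le n$. We write vectors in $\mathbb R^n$ as triples in $\mathbb R^h\times\mathbb R^h\times\mathbb R$. The last entry is coordinate $n$, and unused coordinates are zero. Thus $b=e_n=(0,0,1)$.

For a small constant $c_1>0$, put
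$$k=\lfloor c_1h/\beta^{1/\gamma}\rfloor,\qquad N=\lfloor c_1h^{q/2}/\beta^q\rfloor.$$
Assume for now that $k\ge1$. Then $\beta\le h^\gamma$ and $N\ge1$.

Take unit vectors $\alpha_j,v_j\in\mathbb R^h$ for $j\in[N]$, an index $J\in[N]$, and a matrix $U=[u_1,\dots,u_{h/4}]$ as in Definition 1.2. Extend its columns to an orthonormal basis $u_1,\dots,u_h$. The stream consists of:

1. the columns $(\alpha_j,v_j,0)$ for $j\in[N]$;
2. the column $(-\alpha_J,0,1)$;
3. the columns $(0,k^\gamma u_i,0)$ for $i\le h/4$, and $(0,h^\gamma u_i,0)$ for $i>h/4$;
4. the columns $e_i/n$ for $i\in[n]$.

There are at most $n^{q/2}\le d$ columns, and we pad with zero columns. Call this matrix $A_0$. Round its entries to multiples of $1/(n^2d)$ to obtain $A=A_0+\Delta$. Rounding leaves group 4 unchanged, and
$$\|\Delta\|_{p\to p}=\|\Delta^\top\|_{q\to q}\le1/n.$$
The algorithm is run on the integer matrix $n^2d\,A$, whose entries are bounded by $d^4$. This rescales the cost by a known factor, so we analyze $A$.

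**Lemma 3.7** (Cost gap). *Fix $J$, $v_J$ and $U$. Let all $\alpha_j$, and all $v_j$ with $j\ne J$, be independent and uniform. If $(v_J,U)$ is sparse, then $\mathrm{OPT}\le8$. If it is flat, then $\mathrm{OPT}>8\beta$ with probability at least $0.99$.*

*Proof.* Let $\theta=U^\top v_J$.

*Sparse case.* Give coefficient $1$ to column $J$ of group 1 and to the column of group 2. Their sum is $(0,v_J,1)$. Cancel $v_J$ using group 3. The first $h/4$ coefficients have $\ell_p$ norm $k^{-\gamma}\|\theta\|_p\le1$, and the others also have $\ell_p$ norm at most $1$. This gives $A_0x=b$ with $\|x\|_p\le4$. Group 4 cancels the error $\Delta x$ at an extra cost of $n\|\Delta x\|_p\le4$.

*Flat case.* Put
$$\zeta=\frac{U\,\mathrm{sign}(\theta)}{\|\theta\|_1},\qquad y=(\alpha_J,-\zeta,1).$$
Then $\langle\zeta,v_J\rangle=1$, $\|\zeta\|_2\le200$ and $\langle y,b\rangle=1$. The vector $y$ is orthogonal to column $J$ of group 1, to group 2, and to the columns of group 3 with $i>h/4$. The remaining contributions to $\|A^\top y\|_q$ are as follows.

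- The rest of group 3 contributes at most $k^\gamma h^{1/q}/\|\theta\|_1\le400(k/h)^\gamma$.
- For $j\ne J$ we have $\mathbb E|\langle\alpha_j,\alpha_J\rangle-\langle v_j,\zeta\rangle|^q=O(h^{-q/2})$. So group 1 contributes $O(N^{1/q}/\sqrt h)$ with probability $0.99$.
- Group 4 and the rounding contribute $O(1/n)$.

For small $c_1$ and large $n$,
$$\|A^\top y\|_q\le O\big(c_1^\gamma+c_1^{1/q}\big)/\beta+O(1/n)<\frac1{8\beta}.$$
The claim follows from (1). $\square$

*Proof of Theorem 1.* Suppose a $\beta$-approximation algorithm uses $\mathcal S$ bits. Appendix A shows that $\mathcal S=\Omega(n^2)$. If $k=0$, then $n/\beta^{1/\gamma}=O(1)$ and $n^{q/2}/\beta^q=O(n)$, so nothing more is needed. Assume $k\ge1$.

Draw all $\alpha_j$ and $v_j$ independently and uniformly. Let $Y$ consist of the vectors $\alpha_j$, the algorithm's random string, and its memory after reading group 1. The first two components are independent of $v_1,\dots,v_N$, and the $v_j$ are independent of one another. Therefore
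$$\sum_{j=1}^N\mathbf I(v_j;Y)\le\mathbf I(v_1,\dots,v_N;Y)\le\mathcal S.$$
Fix $J$ with $\mathbf I(v_J;Y)\le\mathcal S/N$.

We now solve an arbitrary instance $(v,U)$ of Sparse-or-Flat. The players draw a public uniformly random orthogonal matrix $Q$. The pair $(Qv,QU)$ has the same answer as $(v,U)$, and $Qv$ is uniform. Using Fact 3.4, Alice lets Bob sample $Y$ conditioned on $v_J=Qv$. Bob resumes the algorithm from $Y$ on groups 2–4, built from $\alpha_J$ and $QU$, and on the zero columns. He answers "flat" if the estimate exceeds $8\beta$.

The randomness used in Fact 3.4 is independent of $Q$. So $(Q,Y)$ has the same law as in a true run of the algorithm with $v_J=Qv$. By Lemma 3.7, Bob is correct with probability at least $2/3-0.01$.

Truncating the message at $100$ times its expected length loses another $0.01$. A majority vote over a constant number of repetitions restores success probability $2/3$. Theorem 2 now gives
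$$\mathcal S/N+1=\Omega(\sqrt h+k/\log h).$$
Substituting the values of $N$ and $k$ proves the theorem. $\square$

## References

- W. Beckner. Sobolev inequalities, the Poisson semigroup, and analysis on the sphere $S^n$. *PNAS*, 1992.
- J. Bourgain, J. Lindenstrauss, V. Milman. Approximation of zonoids by zonotopes. *Acta Math.*, 1989.
- A. Chakrabarti, J. Jiang, D. P. Woodruff, T. Yasuda. Streaming algorithms for $\ell_p$ flows and $\ell_p$ regression. *ICLR*, 2025.
- K. L. Clarkson, D. P. Woodruff. Numerical linear algebra in the streaming model. *STOC*, 2009.
- M. B. Cohen, C. Musco, J. Pachocki. Online row sampling. *APPROX*, 2016.
- D. Gavinsky, J. Kempe, I. Kerenidis, R. Raz, R. de Wolf. Exponential separations for one-way quantum communication complexity, with applications to cryptography. *STOC*, 2007.
- P. Harsha, R. Jain, D. McAllester, J. Radhakrishnan. The communication complexity of correlation. *IEEE Trans. Inf. Theory*, 2010.
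- P. Indyk, D. P. Woodruff. Optimal approximations of the frequency moments of data streams. *STOC*, 2005.
- B. Klartag, O. Regev. Quantum one-way communication can be exponentially stronger than classical communication. *STOC*, 2011.
- I. Kremer, N. Nisan, D. Ron. On randomized one-round communication complexity. *STOC*, 1995.
- C. T. Li, A. El Gamal. Strong functional representation lemma and applications to coding theorems. *IEEE Trans. Inf. Theory*, 2018.
- Y. Li, R. Wang, D. P. Woodruff. Tight bounds for the subspace sketch problem with applications. *SIAM J. Comput.*, 2021.
- C. Müller. *Spherical Harmonics*. Springer, 1966.
- I. Newman. Private vs. common random bits in communication complexity. *Inf. Process. Lett.*, 1991.
- R. Raz. Exponential separation of quantum and classical communication complexity. *STOC*, 1999.
- C. Wang. Tight bounds on the randomized communication complexity of vector-in-subspace. arXiv:2610.30052, 2026.
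- L. Wang, D. P. Woodruff, S. Xie, S. Zhou. Space-optimal streaming algorithms via efficient encodings. arXiv:2611.40650, 2026.
- D. P. Woodruff, T. Yasuda. High-dimensional geometric streaming in polynomial space. *FOCS*, 2022; arXiv:2204.03790.
- D. P. Woodruff, T. Yasuda. Online Lewis weight sampling. *SODA*, 2023.
- Y. Wu, P. Yang. Chebyshev polynomials, moment matching, and optimal estimation of the unseen. *Ann. Statist.*, 2019.

## A The Quadratic Term

This is a standard reduction from INDEX (Kremer et al., 1995), of the kind used by Clarkson & Woodruff (2009). We keep the notation of Section 3.2.

Alice has $\Gamma\in\{0,1\}^{h\times h}$ and inserts $(e_l,\Gamma e_l,0)$ for each $l\in[h]$. To learn $\Gamma_{ij}$, Bob inserts $(-e_j,0,1)$, then $(0,n^{-2}e_i,0)$, and then $(0,ne_l,0)$ for every $l\ne i$.

With $b=e_n$ the solution is unique. Its possibly nonzero entries are $1$, $1$, $-n^2\Gamma_{ij}$, and $-\Gamma_{lj}/n$ for $l\ne i$. The cost is at most $3$ if $\Gamma_{ij}=0$, and at least $n^2$ otherwise.

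Multiply the matrix by $n^2$ and pad it with zero columns. A $\beta$-approximation with $\beta\le n$ reveals $\Gamma_{ij}$, so it needs $\Omega(n^2)$ bits.

## B Proof of Corollary 1.3

Put $A=[X,-c]^\top$ and $b=e_n$. Rows of $[X,c]$ correspond to columns of $A$, and by (1),
$$\min_z\|Xz-c\|_q=\min_{y_n=1}\|A^\top y\|_q=1/\mathrm{OPT}.$$
The two estimation problems are therefore equivalent, and Theorem 1 already has $b=e_n$.

For the last claim, run the given algorithm alongside an independent linear sketch for $\ell_q$ norms with $\tilde O(d^{1-2/q})$ rows, applied to $[X,c]$ (Indyk & Woodruff, 2005; see Li et al., 2021, Section 1). For $d=\lceil n^{q/2}\rceil$ this takes $\tilde O(n^{q/2})$ bits.

With probability $0.95$, the sketch estimates $\|Xz-c\|_q$ within a constant factor at the returned $z$. Together the two give a constant-factor estimate of the optimum with probability at least $2/3$. The sketch uses $o(n^{q/2+1}/\log n)$ bits, so Theorem 1 gives the claim. $\square$
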